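# Long-term Reference Effects Lower the Optimal Pricing Regret to $(T\log T)^{4/9}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who learns a linear demand model while customers compare each price with the average of all earlier prices. Agrawal and Tang (2024) introduced this problem. They proved a regret bound of $\widetilde O(\bar p^{3.5}\sqrt T)$, where $T$ is the horizon and $\bar p$ is the largest feasible price.

We show that $\sqrt T$ is not the right rate once customers respond to perceived gains. On every such instance, our algorithm has regret at most $(\bar pK+o(1))(T\log T)^{4/9}$, where $K$ is an explicit function of the instance. If customers also respond to perceived losses, no algorithm achieves a better rate on any neighborhood of the instance. Under Gaussian demand shocks, no algorithm achieves a better constant either.

The same algorithm has worst-case regret $O(\bar p\sqrt{T\log T})$ when expected demand is bounded. This settles the dependence on $\bar p$, which Agrawal and Tang left open.

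## 1 Introduction

Online shoppers can look up what a product has cost over its whole history, and they judge today's price against that record. A posted price therefore has two effects. It earns revenue now, and it moves the reference price for all later offers. A seller who does not know the demand curve also needs the price to produce information.

Agrawal and Tang (2024), henceforth AT, model this with the *averaging reference mechanism* (ARM), in which the reference price is the running average of past prices. They show that a fixed price can lose $\Omega(T)$ revenue and that a markdown is near-optimal. Their main learning theorem gives regret $\widetilde O(\bar p^{3.5}\sqrt T)$ for linear demand. They complement it with an $\Omega(\bar p\sqrt T)$ lower bound on instances without reference effects.

Those instances are hard because their optimal price is constant, and one price does not identify a demand curve. With reference effects, the optimal price stays at $\bar p$ for a constant fraction of the horizon and then falls. The markdown eventually reveals what the seller needs to know, but she must decide when to start it before seeing any of that data. We determine the cost of this decision.

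### 1.1 Our Contributions and Results

**Regret below $\sqrt T$.** Theorem 1(a) gives regret $(\bar pK+o(1))(T\log T)^{4/9}$ whenever the gain effect is positive. Customers may be loss-averse, loss-neutral or gain-seeking. The algorithm knows none of the demand parameters.

**A matching lower bound.** Theorem 2 shows that this rate is optimal near every instance with positive gain and loss effects. For Gaussian shocks it also matches the leading constant.

**Linear dependence on the price range.** Theorem 1(b) covers all instances, including those without reference effects. In the parameter range analyzed by AT, it replaces $\widetilde O(\bar p^{3.5}\sqrt T)$ by $O(\bar p\sqrt{T\log T})$. It needs no margin between the static optimal price and $\bar p$.

### 1.2 Related Work

**Dynamic pricing with reference effects.** Much of this literature uses exponential smoothing, under which optimal prices for loss-averse customers converge (Popescu and Wu, 2007). For ARM, the exchange argument in Lemma 3.1 is due to AT, and our price curve is the continuous-time form of their markdown recursion. We also use the fact that a quadratic with nonnegative cross terms is concave in the squared variables. This structure underlies the exact relaxations of Zhang (2000) and Kim and Kojima (2003).

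**Dynamic pricing and learning.** Without reference effects, the $\sqrt T$ rate for parametric demand is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). We follow the latter in using the van Trees inequality. Qiang and Bayati (2016) show that demand covariates can supply exploration for free. With reference effects, den Boer and Keskin (2022) and Kazerouni and Van Roy (2017) study other reference mechanisms. To our knowledge, the bound of AT is the best previous result for ARM.

**Learning in dynamic systems.** Zou, Li and Zheng (2026) learn prices when purchases drive a finite state, under a mixing condition that ARM does not satisfy. Liu (2026) separates logarithmic from square-root local minimax regret in linear-quadratic control. Our rate lies between the two, because the optimal trajectory becomes informative only partway through the horizon.

## 2 Problem Formulation

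In round $t\in[T]$, with $T\ge2$, the seller posts $p_t\in[0,\bar p]$. She observes demand $D_t=D(p_t,r_t)+\varepsilon_t$, where
$$D(p,r)=b-ap+\eta^+(r-p)^+-\eta^-(p-r)^+ .$$
The shocks are i.i.d. with mean zero and variance $\sigma^2>0$, and they are sub-Gaussian with parameter $\bar\sigma$. Bounded shocks are a special case.

**The reference-price dynamics.** Starting from a known $r_1\in[0,\bar p]$, the reference price is $r_t=(r_1+\sum_{s<t}p_s)/t$.

**Instances and regret.** Let $\mathcal I$ be the set of nonnegative vectors $I=(a,b,\eta^+,\eta^-)$ with
$$(a+\eta^-)\bar p\le b<2a\bar p .$$
As in AT, these conditions say that expected demand is nonnegative and that the static optimal price is interior. Let $\mathcal I^+=\{I\in\mathcal I:\eta^+>0\}$. Let $M=b+\eta^+\bar p$ be the largest expected demand.

For a price sequence $\mathbf p$, define
$$V^{\mathbf p}=\sum_tp_tD(p_t,r_t),\qquad V^*=\max_{\mathbf p}V^{\mathbf p},\qquad \mathrm{Loss}(\mathbf p)=V^*-V^{\mathbf p}.$$
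The regret of an algorithm is $\mathrm{REG}[T,I]=\mathbb E\,\mathrm{Loss}(\mathbf p)$. The seller knows $T,\bar p,r_1$ and $\sigma$. She uses $\sigma$ only to tune the leading constant.

**Normalization.** Dividing prices by $\bar p$ and multiplying $a,\eta^\pm$ by $\bar p$ leaves demand unchanged and divides regret by $\bar p$. All definitions and proofs below therefore take $\bar p=1$. Write
$$\eta=\eta^+,\quad \alpha=a+\eta,\quad c=b-a,\quad \theta=(c,\alpha,\eta),\quad y_t=1-p_t,\quad z_t=\frac1t\sum_{s<t}y_s .$$
Then $1-r_t=z_t+(1-r_1)/t$, and
$$D(p_t,r_t)=c+\alpha y_t-\eta\min\{y_t,1-r_t\}-\eta^-(p_t-r_t)^+ .\tag{1}$$
Partial derivatives in the parameters are taken in the coordinates $(c,\alpha,\eta)$. We write $x\lesssim y$ for $x=O(y)$, and $\|\cdot\|$ for the Euclidean or operator norm.

## 3 Characterizing a Near-Optimal Pricing Policy

This section describes a near-optimal price curve and the cost of deviating from it. The proofs are in Appendix A.

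### 3.1 The Markdown Price Curve

Let $Q$ be the $T\times T$ matrix with zero diagonal and $Q_{st}=1/\max\{s,t\}$ for $s\ne t$. Hardy's inequality gives $\|Q\|\le4$. The matrix $Q+\mathrm{diag}(1/t)=(\min\{1/s,1/t\})_{s,t}$ is positive semidefinite. Define
$$W(\mathbf p)=\sum_t\Big(b+\frac\eta t\Big)p_t-\alpha\|\mathbf p\|^2+\frac\eta2\mathbf p^\top Q\mathbf p,\qquad \gamma_t=p_t(z_t-y_t)^+,\qquad \Gamma(\mathbf p)=\sum_t\gamma_t .$$
Thus $W$ is the revenue when $r_1=1$ and $\eta^-=\eta$. Since $D$ is $M$-Lipschitz in $r$,
$$V^{\mathbf p}=W(\mathbf p)+(\eta-\eta^-)\Gamma(\mathbf p)+O(M\log T).\tag{2}$$
Note that $\Gamma(\mathbf p)=0$ when $\mathbf p$ is nonincreasing.

**Lemma 3.1 (after AT).** *Let $\mathbf p^\downarrow$ be the nonincreasing rearrangement of $\mathbf p$. If $\eta\ge0$, then $W(\mathbf p)+\eta\Gamma(\mathbf p)\le W(\mathbf p^\downarrow)$. Consequently $V^*=\max W+O(M\log T)$.*

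Put $C=\eta/(2\alpha)$ and $d=(\alpha-c)/(2\alpha)$. Let $\phi,\psi$ solve
$$\phi'=-C\psi,\qquad \psi'=\phi-\psi,\qquad \phi(0)=\psi(0)=1,$$
and let $F(x,C)=C\int_0^x\phi$. Define the open set
$$\Theta=\{\theta:\ \alpha>0,\ \eta>0,\ 0<d<F(1/C,C)\}.$$
For $\theta\in\Theta$, let $L\in(0,1/C)$ solve $F(L,C)=d$. The *markdown time* and the *markdown curve* are
$$\tau=Te^{-L},\qquad P_t(\theta)=\phi\big(\log^+(t/\tau)\big).$$
Let $u_t=(t-\tau)^+/\tau$. Let $y^P_t,z^P_t$ be the values of $y_t,z_t$ along $P$.

**Lemma 3.2.** *Every $I\in\mathcal I^+$ has $\theta\in\Theta$. On $\Theta$, the function $L$ is well defined and smooth, and $P$ is nonincreasing with values in $[\phi(L),1]\subset(0,1]$. The following hold uniformly in $t,T$ and on compact subsets of $\Theta$.*

1. *$P_t$ is Lipschitz in $\theta$.*
2. *$y_t^P=Cu_t+O(u_t^2)$ and $z^P_t=Cu_t^2/2+O(u_t^3+1/T)$. Also $z^P_t\le u_ty_t^P$ and $y_t^P-z_t^P\gtrsim u_t$.*
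3. *For $t>\tau$ we have $\partial_\eta P_t=g+O(u_t)$, where $g=\dfrac{\partial_CF(L,C)}{2\alpha\phi(L)}>0$.*
4. *$\dfrac{\partial W}{\partial p_t}(P)=\eta\log^+(\tau/t)+O(\eta/t)$.*

### 3.2 The Cost of Deviating from the Curve

**Proposition 1.** *Let $I\in\mathcal I^+$, let $\mathbf p\in[0,1]^T$, and put $e=\mathbf p-P(\theta)$. Then*
$$\mathrm{Loss}(\mathbf p)=\eta\sum_t\log^+(\tau/t)\,y_t+\alpha\|e\|^2-\frac\eta2e^\top Qe+(\eta^--\eta)\Gamma(\mathbf p)+O(\log T).\tag{3}$$
*If $\eta^->0$, then also*
$$\|e\|^2+\sum_t\log^+(\tau/t)\,y_t\lesssim \mathrm{Loss}(\mathbf p)+\log T.\tag{4}$$
*The constants are uniform for $\theta$ in a compact subset of $\Theta$ and, in (4), for $\eta^-$ bounded away from zero.*

The worst-case analysis needs a coarser statement with absolute constants.

**Lemma 3.3.** *Let $I\in\mathcal I$. Define $\hat W$ like $W$, from parameters that differ from $(b,\alpha,\eta)$ by at most $\Delta$ in each coordinate. If $\hat q$ maximizes $\hat W$ on $[0,1]^T$, then, with an absolute constant,*
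$$\max W-W(\hat q)\lesssim T\Delta^2/M+M\log T .$$

## 4 Learning and Optimization under Demand Uncertainty

### 4.1 The Learning Challenges

This subsection is informal, and the proofs do not rely on it.

**Challenge one: the markdown starts before it is informative.** By (1), the price $1$ reveals $c$ and short discounts reveal $\alpha$. Learning $\eta$ requires moving the reference price. At time $\tau(1+u)$ the curve has moved it by only about $u^2$, which yields information of order $Tu^5$. Yet the right price at that time depends on $\eta$, because $g>0$.

**Challenge two: experiments are remembered.** Posting the price $0$ for the first $n$ rounds yields information of order $n$. It also lowers every later reference price by $n/t$, which costs about $\eta^-n\log(T/n)$.

The total cost is thus of order
$$n\log T+\int_0^1\frac{T\,du}{n+Tu^5}\asymp n\log T+(T/n)^{4/5}.$$
Balancing the two terms gives the scales
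$$R_T=(T\log T)^{4/9},\qquad n_T=R_T/\log T .$$

### 4.2 Solution Ideas and the Proposed Learning Algorithm

**The leading constant.** Define
$$\Lambda(\theta)=\frac{\pi}{5\sin(\pi/5)}\,\alpha g^2\sigma^2e^{-4L/5}\Big(\frac{320}{C^2}\Big)^{1/5}.$$
Since $\int_0^\infty(1+v^5)^{-1}dv=\pi/(5\sin(\pi/5))$, every $n>0$ satisfies
$$\alpha g^2\sigma^2\int_0^\infty\frac{\tau\,du}{n+\tau C^2u^5/320}=\Lambda\,(T/n)^{4/5}.\tag{5}$$
The constant in our regret bound is
$$K(I)=\inf_{\beta>0}\Big\{\frac59\eta^-\beta+\Lambda\beta^{-4/5}\Big\}=\frac94\Big(\frac{5\eta^-}9\Big)^{4/9}\Big(\frac{4\Lambda}5\Big)^{5/9}.\tag{6}$$
For $\eta^->0$, the infimum is attained at $\beta=(36\Lambda/(25\eta^-))^{5/9}$.

**Estimating all parameters with a probe.** Let $m=6^k$. *Probe $k$* occupies rounds $m+1,\dots,6m$. It consists of five blocks of $m$ rounds, with prices $1,\frac13,0,0,1$. Let $\bar D_j$ and $\bar r_j$ be the average demand and reference price in block $j$.

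- In block 2, $tr_t\ge m+(t-2m-1)/3\ge t/3$, so the price is at most the reference price.
- In blocks 3 and 4, $tr_t$ is a constant that is at least $m$. Hence $\bar r_3-\bar r_4\ge1/20$.
- In block 5, $1-r_t\ge1/3$.

Up to averaged shocks,
$$\bar D_3=b+\eta\bar r_3,\quad \bar D_4=b+\eta\bar r_4,\quad \bar D_2=b-\frac\alpha3+\eta\bar r_2,\quad \bar D_5=b+\eta-\alpha-\eta^-(1-\bar r_5).$$
The probe solves this system for $(b,\alpha,\eta,\eta^-)$ and sets $c=b+\eta-\alpha$. By the three bounds above, the inverse of the system is bounded by an absolute constant. Each estimation error is therefore centered and sub-Gaussian with parameter $O(\bar\sigma/\sqrt m)$.

**The algorithm details.** Let $\delta=T^{-1/5}$. For $\omega\in(0,1]$, let $\Theta_\omega$ be the compact set of points of $\Theta$ with norm at most $1/\omega$ and distance at least $\omega$ from the complement of $\Theta$.

**Algorithm 1** (with threshold $\omega$; it stops after round $T$).

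1. *Pilot.* Post $1$ in round 1. Run probes $0,\dots,k_0$, where $m=6^{k_0}$ is the least power of six that is at least $T^{3/7}$. Let $(\tilde\theta,\tilde\eta^-)$ be the estimates from probe $k_0$. If $\tilde\theta\notin\Theta_\omega$, go to line 5.
2. *Exploration.* Post $0$ through round
$$n=\Big\lceil n_T\Big(\frac{36\Lambda(\tilde\theta)}{25\max\{\tilde\eta^-,\omega\}}\Big)^{5/9}\Big\rceil .$$
3. *Holding.* Let $\tilde\tau=\tau(\tilde\theta)$, $t_1=\lceil\tilde\tau+T^{5/6}\rceil$ and $t_2=\lceil\tilde\tau+T^{11/12}\rceil$. Post $P_t(\tilde\theta)$ for $n<t<t_1$. Let $\hat c$ be the average demand over rounds $\tilde\tau/4<t\le\tilde\tau/2$.
4. *Learning from the markdown.* In each round $t_1\le t\le t_2$:
   - Let $\mathcal S_t=\{s:6m<s<t,\ p_s\le r_s\}$ and $\mathbf x_s=(y_s,\,r_s-1)^\top$.
   - Regress $D_s-\hat c$ on $\mathbf x_s$ over $\mathcal S_t$ by least squares, to get $(\hat\alpha,\hat\eta)$.
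   - Project $(\hat c,\hat\alpha,\hat\eta)$ onto the cube $\tilde\theta+[-\delta,\delta]^3$ to get $\hat\theta_t$, and post $P_t(\hat\theta_t)$.

   After round $t_2$, post $P_t(\hat\theta_{t_2})$ until the end.
5. *Fallback.* Continue probing. Let $\kappa$ be the first $k\ge k_0$ whose estimates satisfy $6^k(\hat b+\hat\eta)\ge B_0:=\sqrt{T/\log T}$. Run probe $\kappa+1$ and form $\hat W$ from its estimates, replacing $\hat b,\hat\eta$ by their positive parts. Post $\hat q_t$ in every remaining round $t$, where $\hat q$ is a nonincreasing maximizer of $\hat W$.

The maximization in line 5 is a concave program in the variables $p_t^2$. By Lemma 3.1, sorting a maximizer gives a nonincreasing one.

## 5 Regret Analysis

**Theorem 1.** *If $\omega=\omega_T$ tends to zero slowly enough, then Algorithm 1 has both of the following guarantees, for every $r_1\in[0,\bar p]$.*

*(a) Uniformly over compact subsets of $\mathcal I^+$,*
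$$\mathrm{REG}[T,I]\le\bar p\,\big(K(I)+o(1)\big)(T\log T)^{4/9}.$$

*(b) For all $I\in\mathcal I$, with a constant that depends only on $\bar\sigma$,*
$$\mathrm{REG}[T,I]=O\big(\bar p\sqrt{T\log T}+\bar pM\,T^{3/7}\log T\big).$$

AT take $I\in[0,1]^4$, and their analysis uses $\eta^+<a$ (see their Section 4.2). In that range $M\le2$, so (b) reads $O(\bar p\sqrt{T\log T})$. On the rest of $[0,1]^4$ we still have $M\le1+\bar p$.

**Theorem 2.** *Suppose the shocks have a continuously differentiable density $f$ with $\mathcal J=\int f'^2/f<\infty$. Let $I_0\in\mathcal I$ have $\eta^+>0$ and $\eta^->0$. For every neighborhood $U$ of $I_0$ in $\mathcal I$ and every $r_1$,*
$$\liminf_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{I\in U}\ \frac{\mathrm{REG}[T,I]}{(T\log T)^{4/9}}\ \ge\ \frac{\bar p\,K(I_0)}{(\sigma^2\mathcal J)^{5/9}}>0 .$$

Some compactly supported densities satisfy the hypothesis, so the rate is also optimal for bounded shocks. For Gaussian shocks, $\sigma^2\mathcal J=1$. Since $K$ is continuous, the two theorems give the following.

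**Corollary 5.1.** *Let the shocks be Gaussian, and let $\mathcal C\subset\mathcal I^+$ be the closure of a nonempty bounded open subset of $\mathbb R^4$. The minimax regret over $\mathcal C$ is $\bar p\,(\max_{\mathcal C}K+o(1))(T\log T)^{4/9}$.*

Appendix B proves Theorem 2. It also recalls why the factor $\bar p\sqrt T$ in Theorem 1(b) is necessary.

### 5.1 Proof of Theorem 1

Let $\mathcal G$ be the event that every coordinate of $(\tilde\theta,\tilde\eta^-)$ is within $\delta$ of its true value. Since $m\delta^2\ge T^{1/35}$, we have $\Pr(\mathcal G^c)=O(1/T)$. Every sequence loses at most $MT$, so $\mathcal G^c$ contributes $O(M)$ to the regret.

In Steps 1–3, fix $\omega$ and condition on a pilot outcome in $\mathcal G$ with $\tilde\theta\in\Theta_\omega$. For large $T$, the cube in line 4 lies in $\Theta_{\omega/2}$, and it contains $\theta$. Also $0\le\eta^-\le c$. All estimates in these steps are therefore uniform over such instances and outcomes. Note that $n\asymp n_T$, $m\log T=o(n)$ and $n/T=o(\delta^2)$.

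**Step 1: Bounding the cost of exploration.** By Lemma 3.2, $|e_t|=O(\delta)$ for all $t>n$. Moreover, all markdown times arising from the cube are within $O(\delta T)$ of $\tau$. Hence, for $t\ge\tau/2$,
$$y_t=y_t^P+O(\delta),\qquad z_t=z_t^P+O\big(\delta(u_t+\delta)\big).\tag{7}$$
Using $y^P_t-z^P_t\gtrsim u_t$, choose a constant $\lambda$ for which the rounds after $n$ split as follows.

- For $n<t\le\tau-\lambda\delta T$, we have $p_t=P_t=1>r_t$ and $z_t=(n-O(m))/t$.
- For $|t-\tau|<\lambda\delta T$, we have $y_t=O(\delta)$ and $z_t=O(\delta^2)$. Call these the *transition rounds*.
- For $t\ge\tau+\lambda\delta T$, we have $p_t\le r_t$ and $\gamma_t=0$.

It follows that both $\sum_t\log^+(\tau/t)y_t$ and $\Gamma(\mathbf p)$ equal
$$n\log(T/n)+O(n+T\delta^3)=\tfrac59n\log T+o(R_T).$$
Also $-e^\top Qe\le\sum_te_t^2/t=O(\log T)$. The rounds before $t_1$ contribute at most $n+O(T^{5/6}\delta^2)=o(R_T)$ to $\|e\|^2$. By (3),
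$$\mathrm{Loss}(\mathbf p)\le\frac59\eta^-n\log T+\alpha\sum_{t\ge t_1}e_t^2+o(R_T).\tag{8}$$

**Step 2: Bounding the estimation error.** Fix $t\in[t_1,t_2]$ and write $u=u_t$. Then $T^{-1/6}\lesssim u\lesssim T^{-1/12}$, so $\delta=o(u)$ and $n=o(\tau u^3)$. Let
$$G=\sum_{s\in\mathcal S_t}\mathbf x_s\mathbf x_s^\top,\qquad \bar G=\begin{pmatrix}\tau C^2u^3/3&-\tau C^2u^4/8\\-\tau C^2u^4/8&n+\tau C^2u^5/20\end{pmatrix}.$$
We claim that $G_{ij}-\bar G_{ij}=o\big((\bar G_{ii}\bar G_{jj})^{1/2}\big)$, uniformly over sample paths. The set $\mathcal S_t$ contains three kinds of rounds.

- *All exploration rounds.* There $r_s\le(6m+1)/s$, so they add $(1-o(1))n$ to $G_{22}$. They add $O(n)$ to the other entries, which is negligible because $n=o(\bar G_{11})$ and $n\le\bar G_{22}$.
- *Some transition rounds.* There are $o(\tau u)$ of them, each with $y_s=o(u)$ and $1-r_s=o(u^2)$.
- *All rounds from $\tau+\lambda\delta T$ to $t-1$.* By (7) and Lemma 3.2, these have $y_s=Cu_s+o(u)$ and $1-r_s=Cu_s^2/2+o(u^2)$.

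Summing proves the claim. Since $\bar G_{12}^2\le\frac{15}{16}\bar G_{11}\bar G_{22}$, we obtain
$$\bar G^{-1/2}G\bar G^{-1/2}=\mathrm{Id}+o(1).\tag{9}$$

By (1), the least squares error is
$$G^{-1}\sum_{s\in\mathcal S_t}\mathbf x_s\big(\varepsilon_s-(\hat c-c)\big).$$
The vectors $\mathbf x_s\mathbf 1\{s\in\mathcal S_t\}$ are predictable. By (9), $\xi=\bar G^{-1/2}\sum_{\mathcal S_t}\mathbf x_s\varepsilon_s$ therefore satisfies $\mathbb E\,\xi\xi^\top=\sigma^2\mathrm{Id}+o(1)$.

The estimate $\hat c$ has bias $O(n/T)$ and variance $O(1/T)$, so $\mathbb E(\hat c-c)^2=O(1/T)$. By Cauchy–Schwarz and (9),
$$\Big\|\bar G^{-1/2}\sum_{\mathcal S_t}\mathbf x_s\Big\|^2\lesssim|\mathcal S_t|=O(T^{11/12}).$$
Thus $\bar G^{1/2}$ times the least squares error equals $\xi$ plus a term of mean square $o(1)$.

Put $J_t=\tau C^2u_t^5/320$. Since $\frac1{20}-\frac3{64}=\frac1{320}$,
$$(\bar G^{-1})_{22}=\frac1{n+J_t},\qquad (\bar G^{-1})_{11}\le\frac{16}{\bar G_{11}}=\frac{o(1)}{n+J_t}.$$
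We conclude that
$$\mathbb E(\hat\eta-\eta)^2\le\frac{\sigma^2+o(1)}{n+J_t},\qquad \mathbb E(\hat\alpha-\alpha)^2+\mathbb E(\hat c-c)^2=\frac{o(1)}{n+J_t}.\tag{10}$$
Projection onto the cube does not increase the error in any coordinate.

**Step 3: Bounding the cost of the markdown.** For $t\in[t_1,t_2]$, the round $t$ comes after every markdown time arising from the cube. Lemma 3.2(3) gives $\partial_\eta P_t=g+o(1)$ throughout the cube, and the other partial derivatives are bounded. By (10) and (5),
$$\alpha\sum_{t=t_1}^{t_2}\mathbb E e_t^2\le(1+o(1))\sum_{t=t_1}^{t_2}\frac{\alpha g^2\sigma^2}{n+J_t}\le(1+o(1))\Lambda(T/n)^{4/5}.$$
The rounds after $t_2$ contribute $O(T/J_{t_2})=O(T^{5/12})=o(R_T)$.

Let $K_\omega$ be $K$ with $\eta^-$ replaced by $\max\{\eta^-,\omega\}$. Substituting the choice of $n$ into (8) gives
$$\mathbb E[\mathrm{Loss}(\mathbf p)\mid\text{pilot}]\le\big(K_\omega(I)+o(1)\big)R_T.\tag{11}$$

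**Step 4: Bounding the fallback regret.** In this step, constants depend only on $\bar\sigma$. Losses are nonnegative, so it suffices to analyze the procedure that always takes the fallback. To define $\kappa$, imagine the probes continuing beyond $T$.

If $M\le1/B_0$, the loss is at most $MT\le\sqrt{T\log T}$. Otherwise let $m_*=B_0/M$, so that $M^{-2}\le m_*\le B_0^2$. The estimate $\hat b+\hat\eta$ of $M$ from probe $k$ has fourth central moment $O(6^{-2k})$. For $k\ge k_0$, Markov's inequality gives
$$\Pr(\kappa=k)\lesssim 6^{2k}/B_0^4\le(6^k/m_*)^2\qquad\text{if }6^k\le m_*/2,$$
$$\Pr(\kappa>k)\lesssim M^{-4}6^{-2k}\le(m_*/6^k)^2\qquad\text{if }6^k\ge2m_* .$$
Hence $\mathbb E\,6^{-\kappa}\lesssim1/m_*$ and $\mathbb E\,6^\kappa\lesssim m_*+T^{3/7}$.

The posted sequence differs from $\hat q$ only in the first $6^{\kappa+2}$ rounds. This shifts each later $r_t$ by at most $6^{\kappa+2}/t$, so the two revenues differ by $O(M6^\kappa\log T)$. Probe $\kappa+1$ uses fresh shocks, so its mean squared error given $\kappa$ is $O(6^{-\kappa})$. Since $\Gamma(\hat q)=0$, Lemmas 3.1 and 3.3 bound the regret by
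$$O\Big(M\log T\ \mathbb E\,6^\kappa+\frac TM\,\mathbb E\,6^{-\kappa}\Big)=O\big(\sqrt{T\log T}+MT^{3/7}\log T\big).\tag{12}$$

**Step 5: Putting it all together.** For fixed $\omega$, the bound (11) is uniform and $K_\omega$ is bounded on the instances concerned. We can therefore choose $T_1<T_2<\cdots$, independent of the instance, so that for $\omega=1/j$ and all $T\ge T_j$:

- lines 2–4 are well defined;
- the $o(1)$ term in (11) is at most $1/j$;
- the right side of (11) is at most $\sqrt T$.

Use $\omega_T=1/j$ when $T_j\le T<T_{j+1}$. When $T<T_1$, always take the fallback.

Part (b) follows by adding $\sqrt T$, the bound (12), and the $O(M)$ contribution of $\mathcal G^c$.

For part (a), fix a compact subset of $\mathcal I^+$. For large $T$, the event $\mathcal G$ implies $\tilde\theta\in\Theta_{\omega_T}$. Also $K_{\omega_T}\to K$ uniformly on the subset. So (11) gives the claim. ∎

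**Remark.** Only the schedule $\omega_T$ is non-explicit. A fixed $\omega$ already gives (a) on all instances with $\theta\in\Theta_{2\omega}$ and $\eta^-\ge\omega$.

## 6 Conclusions and Future Directions

When customers respond to both gains and losses, the local minimax regret under ARM has order $(T\log T)^{4/9}$. For Gaussian shocks, its leading constant is given by (6). Four ninths of this regret pays for an early experiment. The rest is lost in a short window after the markdown begins.

**Algorithm design.** Our worst-case bound exceeds the $\bar p\sqrt T$ lower bound by a factor $\sqrt{\log T}$. When $\eta^+>0$ and $\eta^-=0$, we prove regret $o((T\log T)^{4/9})$ but do not determine the exact rate.

**Customer behavior.** Our estimator uses linearity to carry information from low prices to high ones. It would be interesting to find the optimal rate for nonparametric demand, and for mechanisms between averaging and exponential smoothing.

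## A Missing Proofs in Section 3

**Proof of Lemma 3.1.** With $r_1=1$,
$$W+\eta\Gamma=\sum_tp_t(b-ap_t)+\eta\sum_tp_t(r_t-p_t)^+ .$$
Suppose $p_t=x<x'=p_{t+1}$, and write $r=r_t$ and $w=1/(t+1)$. Swapping these two prices affects no other round. Their contribution to the last sum changes from
$$x(r-x)^++x'\big(r-x'-w(r-x)\big)^+\quad\text{to}\quad x'(r-x')^++x\big(r-x-w(r-x')\big)^+ .$$
If $r\le x'$, the first expression equals $x(r-x)^+$, which is at most the second. If $r>x'$, the first is at most $x(r-x)+x'(1-w)(r-x')$, while the second equals $x(r-x)+(x'-wx)(r-x')$.

So sorting does not decrease $W+\eta\Gamma$, and $\Gamma(\mathbf p^\downarrow)=0$. The formula for $V^*$ now follows from (2). ∎

**Proof of Lemma 3.2.** The differential equations give
$$\psi(x)=e^{-x}+\int_0^xe^{s-x}\phi(s)\,ds .$$
If $\phi>0$ on $[0,x)$, then on $(0,x]$ we have $\psi>0$, $\phi$ strictly decreasing, and $\phi<\psi<1$. In particular $\phi(x)>1-Cx$. So $\phi$ cannot vanish on $(0,1/C]$, and on that interval
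$$1-Cx<\phi(x)<\psi(x)<1 .$$
Hence $F(1/C,C)>1/2$. Instances in $\mathcal I^+$ have $0\le c<a$, so $0<d\le1/2$ and $\theta\in\Theta$. Since $\partial_xF=C\phi>0$, the solution $L$ is unique and smooth. This also proves (1).

The expansions in (2) follow from $\phi'(0)=-C$ by summation. Since $y^P$ is nondecreasing and vanishes up to $\tau$, we have $z_t^P\le y_t^P(t-\tau)^+/t$. Since $\phi'\le-C\phi(L)$ on $[0,L]$, we have $y^P_t\gtrsim u_t$. These give the two inequalities in (2).

For (3), differentiating the system in $C$ adds the forcing term $(-\psi,0)$. The unforced solution started at $(1,0)$ has first component $\psi$, because both solve $v''+v'+Cv=0$ with $v(0)=1$ and $v'(0)=0$. By variation of constants,
$$\partial_C\phi(x)=-\int_0^x\psi(x-s)\psi(s)\,ds\in[-x,0].$$
Therefore
$$\partial_CF(L,C)=\int_0^L(\phi+C\partial_C\phi)\ge\int_0^L(1-2Cx)\,dx=L(1-CL)>0 .$$
The quantity $d$ does not depend on $\eta$, so implicit differentiation gives $-C\partial_\eta L=g$. With $x=\log(t/\tau)$,
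$$\partial_\eta P_t=\phi'(x)\,\partial_\eta L+\frac{\partial_C\phi(x)}{2\alpha}=g+O(x).$$

For (4), let $x=\log^+(t/\tau)$. Comparing monotone sums with integrals,
$$\begin{aligned}\frac{\partial W}{\partial p_t}(P)&=b-2\alpha P_t+\eta\,\frac{1+\sum_{s<t}P_s}t+\eta\sum_{s>t}\frac{P_s}s\\&=b-2\alpha\phi(x)+\eta\psi(x)+2\alpha\big(d-F(x,C)\big)+\eta\log^+\frac\tau t+O\Big(\frac\eta t\Big).\end{aligned}$$
Differentiation shows that $F=1-C-\phi+C\psi$. Also $b=2\alpha(1-C-d)$. So the first four terms cancel. ∎

**Proof of Proposition 1.** Take any $q\in(0,1]^T$, and put $\mu=\nabla W(q)$ and $e=\mathbf p-q$. Then
$$W(q)-W(\mathbf p)=-\mu^\top e+\alpha\|e\|^2-\frac\eta2e^\top Qe.\tag{13}$$
Define
$$Z=\sum_{s,t}Q_{st}q_sq_t\Big(\frac{e_s}{q_s}-\frac{e_t}{q_t}\Big)^2=2\sum_t\frac{(Qq)_t}{q_t}e_t^2-2e^\top Qe\ \ge0 .$$
Substituting $\eta(Qq)_t=\mu_t+2\alpha q_t-b-\eta/t$ turns (13) into
$$W(q)-W(\mathbf p)=\sum_t\mu_t\frac{q_t^2-p_t^2}{2q_t}+\sum_t\frac{b+\eta/t}{2q_t}e_t^2+\frac\eta4Z.\tag{14}$$
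For $q=P$, Lemma 3.2(4) and $1-p_t^2\ge y_t$ give
$$W(P)-W(\mathbf p)\ge\frac\eta2\sum_t\log^+(\tau/t)y_t+\frac b2\|e\|^2+\frac\eta4Z-O\Big(\frac{\eta\log T}{\phi(L)}\Big).\tag{15}$$
With Lemma 3.1, this shows $V^*=W(P)+O(\log T)$. Now (3) follows from (2), (13) and Lemma 3.2(4).

For (4), let $\rho=\min\{1,\eta^-/\eta\}$. By Lemma 3.1,
$$W(\mathbf p)+(\eta-\eta^-)\Gamma(\mathbf p)\le\rho W(\mathbf p)+(1-\rho)\max W .$$
So $\mathrm{Loss}(\mathbf p)\ge\rho\,(W(P)-W(\mathbf p))-O(\log T)$. Apply (15), noting that $b\ge\eta^-$. ∎

**Proof of Lemma 3.3.** We first find a $q$ such that, for all $\mathbf p$ and with absolute constants,
$$W(q)-W(\mathbf p)\ge c_0M\|\mathbf p-q\|^2-O(M\log T),\qquad c_0>0.\tag{16}$$

*Case $\eta\le b$.* Let $q$ maximize $W$. No coordinate is zero, since $q_t=0$ would give $\mu_t\ge b>0$. So $\mu_t\ge0$, with equality unless $q_t=1$. Then (14) gives (16), because $b\ge M/2$.

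*Case $\eta>b$.* Here $(C,d)\in[\frac14,\frac12]^2$. So $L\le4$, and by compactness $\phi(L)$ is at least an absolute positive constant. Take $q=P$. For bounded $T$, (16) is trivial. Otherwise $\mathcal A=\{s\le\tau/2\}$ has $\Omega(T)$ elements. For $s\in\mathcal A$ we have $q_s=1$, so for every $t$,
$$e_t^2\le2q_t(e_t/q_t-e_s)^2+2e_s^2 .$$
Sum over $t$ and average over $s\in\mathcal A$. Since $Q_{st}\ge1/T$ for $s\ne t$ and $e_s^2\le y_s$, we get $\|e\|^2\lesssim Z+\sum_{\mathcal A}y_s$. Then (15) gives (16), because $\eta\ge M/2$.

Now let $E=W(q)-W(\hat q)$ and $x=\|q-\hat q\|$. On $[0,1]^T$ we have $\|\nabla(W-\hat W)\|\le8\Delta\sqrt T$. Since $\hat W(q)\le\hat W(\hat q)$, it follows that $E\le8\Delta\sqrt T\,x$. Combining this with (16),
$$E=2E-E\le16\Delta\sqrt T\,x-c_0Mx^2+O(M\log T)\lesssim T\Delta^2/M+M\log T .$$
Finally, (16) gives $\max W\le W(q)+O(M\log T)$. ∎

## B Missing Proofs in Section 5

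We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\vartheta=\vartheta_0+h\zeta$, where $\zeta$ has independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Suppose we make finitely many observations $\ell_s(\vartheta)+\varepsilon_s$. Each $\ell_s$ is an affine function with bounded coefficients, chosen using earlier observations and independent randomness. Then for every $C^1$ function $\Psi$, every estimator $\hat\Psi$ and every direction $v$,
$$\mathbb E\big(\hat\Psi-\Psi(\vartheta)\big)^2\ge\frac{(\mathbb E\,\partial_v\Psi)^2}{\mathcal J\,\mathbb E\sum_s(\partial_v\ell_s)^2+\pi^2\|v\|^2/h^2}.\tag{17}$$
The information adds over rounds because the scores are martingale differences.

### B.1 Proof of Theorem 2

Put this prior on $(\alpha,\eta)$, centered at $I_0$, with $h=T^{-2/9}\log T$. Keep $c$ and $\eta^-$ fixed. For large $T$, all resulting instances lie in $U$. An index $0$ on $\tau,P,u,y,z$ refers to the markdown curve of $I_0$. The constants $\alpha,C,g,\Lambda$ vary by factors $1+o(1)$ over the prior, and $|\tau-\tau_0|=O(Th)=o(T^{7/8})$. Define
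$$B=T^{4/9}\log^4T,\quad s_0=\lfloor T^{4/9}\log^9T\rfloor,\quad s_1=\lfloor T/\log T\rfloor,\quad s_2=\tau_0-T^{8/9},$$
$$\mathcal W=\{t:\ \tau_0+T^{7/8}\le t\le\tau_0+T^{8/9}\},\qquad X_0=\sum_{s\le s_0}y_s .$$
Let $\check p_t$ be the projection of $p_t$ onto the range of $P_t(\theta)$ over the support of the prior. This range is an interval of length $O(h)$.

The first lemma shows that every price sequence pays for both early discounts and errors in the window $\mathcal W$.

**Lemma B.1.** *Uniformly over the prior and over all price sequences,*
$$\mathrm{Loss}(\mathbf p)\ge(1-o(1))\Big[\frac59\eta^-\min\{X_0,B\}\log T+\alpha\sum_{t\in\mathcal W}(\check p_t-P_t)^2\Big]-O(\log T).$$

*Proof.* The right side is at most $T^{4/9+o(1)}$. We may therefore assume that $H:=\mathrm{Loss}(\mathbf p)+\log T\le T^{0.48}$. Let $X=\sum_{t\le s_1}y_t$. By (4), $\|e\|^2\lesssim H$ and $X\lesssim H/\log\log T=o(H)$.

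Let $\mathbf p''$ equal $P$ on $[s_1]\cup\mathcal W$ and equal $\mathbf p$ elsewhere. Put $e'=\mathbf p-\mathbf p''$ and $e''=\mathbf p''-P$. Subtract (3) for $\mathbf p''$ from (3) for $\mathbf p$, and use $\mathrm{Loss}(\mathbf p'')\ge0$:
$$\begin{aligned}\mathrm{Loss}(\mathbf p)\ge{}&\eta\sum_{t\le s_1}y_t\log\frac\tau t+\alpha\sum_{t\in\mathcal W}e_t^2-\frac\eta2e'^\top Q(e+e'')\\&+(\eta^--\eta)\sum_t(\gamma_t-\gamma_t'')-O(\log T).\end{aligned}\tag{18}$$

The first term is at least $\eta\sum_{t\le s_1}z_t+\eta X\log(\tau/s_1)$.

For the third term, note that $\sum_{\mathcal W}|e_t|\lesssim T^{4/9}\sqrt H$. Splitting $e'$ into its parts on $[s_1]$ and on $\mathcal W$ gives
$$\|Qe'\|\le4\sqrt X+O(T^{-1/18}\sqrt H)=o(\sqrt H).$$
So the third term is $o(H)$.

For the fourth term, Cauchy–Schwarz shows that $z_t$ and $z_t''$ are within $\|e\|/\sqrt t=O(T^{-0.26})$ of $z_t^P$ when $t\ge\tau_0$. We split the rounds into four groups.

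- *Rounds $t\le s_1$.* Here $\gamma_t''=0$ and $z_t-2y_t\le\gamma_t\le z_t$. The contribution is $(\eta^--\eta)\sum_{t\le s_1}z_t+O(X)$.

- *Rounds between $s_1$ and $\mathcal W$.* Here $0\le\gamma_t-\gamma_t''\le X/t$. The contribution is at least $-\eta X\log(T/s_1)=-\eta X\log(\tau/s_1)-O(X)$.

- *Rounds after $\mathcal W$.* By Lemma 3.2(2), $\gamma_t=\gamma_t''=0$ unless $|e_t|\gtrsim T^{-1/9}$. There are $O(HT^{2/9})$ such rounds. In each, $|\gamma_t-\gamma''_t|\lesssim(X+T^{4/9}\sqrt H)/T$. The contribution is $O(X+H^{3/2}T^{-1/3})=o(H)$.

- *Rounds in $\mathcal W$.* Here $u_t^2\gtrsim T^{-1/4}$ and $u_t=o(1)$. So $\gamma_t''=0$ and $z_t=(1+o(1))Cu_t^2/2$. If $\gamma_t>0$, then $y_t<z_t$, and hence $e_t=(1+o(1))Cu_t$. Since $\alpha C^2=\eta C/2$, in that case
$$\alpha e_t^2+(\eta^--\eta)\gamma_t\ge\big(\min\{\eta,\eta^-\}-o(1)\big)Cu_t^2/2\gg h^2 .$$
Whether or not $\gamma_t>0$, the left side is therefore at least $\alpha(\check p_t-P_t)^2$.

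Substituting into (18) gives
$$\mathrm{Loss}(\mathbf p)\ge\eta^-\sum_{t\le s_1}z_t+\alpha\sum_{\mathcal W}(\check p_t-P_t)^2-o(H)-O(\log T).$$
Finally, $\sum_{t\le s_1}z_t\ge X_0\sum_{s_0<t\le s_1}1/t=(\frac59-o(1))X_0\log T$. ∎

Now fix an algorithm for each $T$, and let expectations include the prior. It suffices to treat subsequences on which $\mathbb E\,\mathrm{Loss}=O(R_T)$. By Lemma B.1,
$$\bar n:=\mathbb E\min\{X_0,B\}=O(n_T).$$

Rare sample paths with very long experiments could inflate the expected information. We remove them by stopping. Let $\nu$ be the first round $t$ with
$$\Phi_t:=\sum_{s\le t}(p_s-P_s^0)^2+\sum_{s\le\min\{t,s_2\}}y_s\log(\tau_0/s)>B .$$
This rule depends only on the posted prices.

For $s\le s_2$ we have $P_s=P_s^0=1$ and $\log(\tau_0/s)\le2\log(\tau/s)$. So (4) gives $\mathbb E\,\Phi_{\max\mathcal W}\lesssim R_T+T^{8/9}h^2$. By Markov's inequality,
$$\Pr(\nu\le\max\mathcal W)\lesssim\log^{-2}T.\tag{19}$$

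**Lemma B.2.** *Let $t\in\mathcal W$ and $u=u_t^0$. Let $v=(3u/8,1)$ and $J_t^0=\tau_0C^2u^5/320$. Uniformly in $t$,*
$$\mathbb E\sum_{s<\min\{t,\nu\}}\big(\partial_vD(p_s,r_s)\big)^2\le\bar n+(1+o(1))J^0_t+o(n_T).$$

*Proof.* By (1),
$$w_s:=\partial_vD(p_s,r_s)=\tfrac{3u}8y_s-\min\{y_s,1-r_s\}.$$
We have $w_s^2\le y_s$. So the rounds $s\le s_0$ before $\nu$ contribute at most $\min\{X_0,B\}$.

For later rounds, compare $w_s$ with $w_s^0=\frac{3u}8y_s^0-z_s^0$. Lemma 3.2(2) gives
$$\sum_{s<t}(w_s^0)^2=(1+o(1))\,\tau_0C^2\int_0^u\Big(\frac{3ux}8-\frac{x^2}2\Big)^2dx=(1+o(1))J_t^0 .$$
It also gives $z_s^0\lesssim T^{-1/9}y_s^0$ for $s\le t$. If $y_s<z^0_s$, then $|p_s-P_s^0|\ge y_s^0/2$. So in all cases $(z_s^0-y_s)^+\lesssim T^{-1/9}|p_s-P_s^0|$. Therefore
$$|w_s-w_s^0|\lesssim T^{-1/9}|p_s-P_s^0|+1/s+|z_s-z_s^0| .$$
Sum the squares over $s_0<s<\min\{t,\nu\}$, where $\Phi_s\le B$. The first two terms contribute $O(T^{-2/9}B+1)$. For the last term there are three ranges.

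- *For $s\le\tau_0/2$:* $z_s^0=0$ and $z_s\lesssim B/s$. The contribution is $O(B^2/s_0)=O(T^{4/9}/\log T)$.
- *For $\tau_0/2<s\le s_2$:* $z_s^0=0$ and $z_s\lesssim BT^{1/9}/T$. The contribution is at most $T^{1/9+o(1)}$.
- *For $s>s_2$:* $|z_s-z_s^0|\lesssim(BT^{1/9}+T^{4/9}\sqrt B)/T$. There are $O(T^{8/9})$ such rounds, so the contribution is at most $T^{2/9+o(1)}$.

Every contribution is $o(n_T)$. The triangle inequality in $\ell^2$ completes the proof. ∎

**Completing the proof.** For $t\in\mathcal W$, apply (17) with $\Psi=P_t$ to the rounds before $t$. Set $\ell_s=D(p_s,r_s)$ for $s<\nu$ and $\ell_s=0$ for $s\ge\nu$. Use the estimator that equals $\check p_t$ if $\nu>t$ and $P_t^0$ otherwise.

By (19), replacing $\check p_t$ with this estimator changes the total mean squared error over $\mathcal W$ by
$$O(T^{8/9}h^2/\log^2T)=O(T^{4/9})=o(R_T).$$
Also $\partial_vP_t=g+o(1)$ and $h^{-2}=o(n_T)$. By Lemma B.2,
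$$\sum_{t\in\mathcal W}\mathbb E(\check p_t-P_t)^2\ge(1-o(1))\frac{g^2}{\mathcal J}\sum_{t\in\mathcal W}\frac1{\bar n+J_t^0+o(n_T)}-o(R_T).$$

Pass to a further subsequence on which $\bar n/n_T\to\beta\ge0$, and take any $\beta'>\beta$. As $t$ runs over $\mathcal W$, the quantity $u_t^0(T\log T)^{1/9}$ runs over an interval whose endpoints tend to $0$ and $\infty$. So the last sum is at least $1-o(1)$ times the integral in (5) with $n=\beta'n_T$. Lemma B.1 now gives
$$\liminf\frac{\mathbb E\,\mathrm{Loss}}{R_T}\ge\frac59\eta^-\beta+\frac{\Lambda}{\sigma^2\mathcal J}\,\beta'^{-4/5}.$$
Let $\beta'\downarrow\beta$ and minimize over $\beta$ as in (6). The result is $(\sigma^2\mathcal J)^{-5/9}K(I_0)$. The supremum of the regret over $U$ is at least its average under the prior. ∎

### B.2 The Worst-Case Lower Bound

For completeness, we recall the argument of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014), for shocks as in Theorem 2.

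Take $\eta^\pm=0$ and $(a,b)=(0.75+\vartheta,\ 0.9+0.6\,\vartheta)$. Give $\vartheta$ the prior above, centered at $0$ with $h=T^{-1/4}$. The optimal price is $p^*(\vartheta)=0.6+O(h)$, and its derivative is bounded away from zero. Also $\partial_\vartheta D=0.6-p$.

Let $S=\sum_t\mathbb E(p_t-p^*)^2$. The denominator in (17) is $O(S+\sqrt T)$ in every round. So $S\gtrsim T/(S+\sqrt T)$, which gives $S\gtrsim\sqrt T$. The average regret is at least a constant times $S$. After rescaling prices, the worst-case regret is $\Omega(\bar p\sqrt T)$.
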